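\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Cov}{\operatorname{Cov}}\newcommand{\Var}{\operatorname{Var}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\OPT}{\operatorname{OPT}}\newcommand{\ind}{\mathbf 1}\newcommand{\err}{\operatorname{err}}
\title{Learning Polytopes with Adversarial Label Noise\\ under Log-Concave Marginals in Quasi-Polynomial Time}
\author{Claude}
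\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
We give a quasi-polynomial-time learner for intersections of $m$ affine halfspaces under an unknown log-concave marginal on $\R^d$, with arbitrary binary labels. For every fixed $\gamma>0$, it achieves error $(1+\gamma)m\OPT+\varepsilon$ in time $\exp(\polylog(dm/\varepsilon))$. Earlier learners for this setting take time doubly exponential in $m$ or exponential in $d$. More generally, for each $k\le m$ we obtain the factor $(1+\gamma)\lceil m/k\rceil$ in time $\exp(\poly(k\log(dm/\varepsilon)/\gamma))$. For $k=m$ the learner is proper, so polytopes with polylogarithmically many facets admit a proper quasi-polynomial approximation scheme. Under Massart noise of rate at most $\eta$, we obtain error $(1+\gamma)\eta+\varepsilon$ in quasi-polynomial time with no loss in $m$. The main step optimizes over unions of halfspaces, with relative error, under arbitrary bounded reweightings of the examples. It rests on a dichotomy for the unknown part of each normal. Either a random contraction of a tensor built from cumulants correlates with that part, or that part acts as independent Gaussian noise and can be replaced by a random threshold.
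\end{abstract}

\section{Introduction}
A single halfspace can be learned in polynomial time, with adversarial label noise, under every log-concave marginal. Error $O(\OPT)+\varepsilon$ was obtained by Awasthi, Balcan, and Long \cite{abl17} for halfspaces through the mean, and by Zheng \cite{zheng26} for all affine halfspaces. Much less is known for intersections of $m$ halfspaces. The dependence on $m$ is the central issue, since a bounded polytope in $\R^d$ already has at least $d+1$ facets.

For general log-concave marginals, polynomial regression gives error $\OPT+\varepsilon$ in time $d^{\exp(\poly(m/\varepsilon))}$ \cite{kkm13}. Diakonikolas, Kane, and Ma \cite{dkm26} obtain $(1+\gamma)\OPT+\varepsilon$ with quasi-polynomial dependence on $1/\varepsilon$ and dimension dependence $d^{\exp(\poly(m/\gamma))}$. For marginals that are smooth with respect to a Gaussian, \cite{dikm26} reduces the latter to $d^{\poly(m/\gamma)}$, while another factor remains doubly exponential in $m$. Under the Gaussian itself, error $\OPT+\varepsilon$ is attainable in time $d^{\widetilde O(\log m/\varepsilon^2)}$ \cite{kos08,psw26}, and the learners of \cite{dks18,dikz25}, whose errors depend polynomially on $m$, take time exponential in $m$. For clean labels, Patel and Vempala \cite{pv26} handle polynomially many facets and log-concave marginals in time $2^{\widetilde O(\sqrt d)}$. We obtain a dimension-free approximation factor, for arbitrary labels and all log-concave marginals, in time quasi-polynomial in $d$, $m$, and $1/\varepsilon$ jointly.

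A halfspace is a set $\{x:v^Tx\ge b\}$, where $v=0$ is allowed. Let $\mathcal K_{d,m}$ consist of the complements of unions of $m$ halfspaces in $\R^d$. We call these sets polytopes, whether bounded or not, and identify them with their indicators. Let $D$ be the law of $(X,Y)\in\R^d\times\{0,1\}$ and $P$ the law of $X$. Put
\[
 \err(h)=\Pp(h(X)\ne Y),\qquad \OPT_m=\inf_{K\in\mathcal K_{d,m}}\err(K).
\]
In all the results below, $P$ is an arbitrary full-dimensional log-concave law, and the algorithm sees only independent samples from $D$.

\begin{theorem}[Adversarial label noise]\label{thm:main}
For a universal constant $C$, the following holds. Given integers $1\le k\le m$ and $\gamma,\varepsilon,\delta\in(0,1/2)$, a randomized algorithm returns a classifier $\widehat h$ such that, with probability at least $1-\delta$,
\[
 \err(\widehat h)\le(1+\gamma)\lceil m/k\rceil\OPT_m+\varepsilon .
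\]
It uses at most
\begin{equation}\label{eq:time}
 \exp\bigl((k\log(2dm/\varepsilon)/\gamma)^C\bigr)\log^2(2/\delta)
\end{equation}
samples and operations. If $k=m$, then $\widehat h\in\mathcal K_{d,m}$.
\end{theorem}

For $k=1$ and fixed $\gamma$, the bound is quasi-polynomial. In this case the proof gives, simultaneously for all $K=(H_1\cup\dots\cup H_m)^c$,
\begin{equation}\label{eq:sharper}
 \err(\widehat h)\le\Pp(Y=0,X\in K)+(1+\gamma)\sum_{i=1}^m\Pp(Y=1,X\in H_i)+\varepsilon .
\end{equation}
Thus a wrong label inside $K$ is charged once, and a wrong label outside is charged once for each constraint it violates. The hypothesis is a threshold of halfspaces. It can be made convex at a logarithmic cost.

\begin{corollary}[A polytope as output]\label{cor:polytope}
Within the bound~\eqref{eq:time} for $k=1$ and $\gamma=1/4$, one can find, with probability at least $1-\delta$, a polytope with $O(m\log(1/\varepsilon))$ facets and error $O(m\log(1/\varepsilon))\OPT_m+\varepsilon$.
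\end{corollary}

\begin{theorem}[Massart noise]\label{thm:massart}
Suppose that $\Pp(Y\ne\ind_K(X)\mid X)\le\eta$ almost surely, for some $K\in\mathcal K_{d,m}$ and a given $\eta\le1/2$. Within the bound~\eqref{eq:time} for $k=1$, one can find, with probability at least $1-\delta$, a polytope with $O(m/\varepsilon^2)$ facets and error at most $(1+\gamma)\eta+\varepsilon$.
\end{theorem}

All three results follow from one optimization primitive.

\begin{theorem}[Weighted optimization]\label{thm:weighted}
Let $a_0,a_1:\R^d\times\{0,1\}\to[0,1]$ be functions that the algorithm can evaluate, and set $\nu_j(S)=\E[a_j(X,Y)\ind_S(X)]$. Given $k\ge1$ and $\gamma,\beta\in(0,1/2)$, a randomized algorithm returns a union $\widehat A$ of $k$ halfspaces such that, with probability at least $1-\beta$, every union $A$ of $k$ halfspaces satisfies
\begin{equation}\label{eq:weighted}
 (\nu_0-\nu_1)(\widehat A)\ge(\nu_0-\nu_1)(A)
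 -\gamma\min\{\nu_0(A),\nu_0(A^c)\}-\gamma\nu_1(A)-\beta .
\end{equation}
It uses at most $\exp(L^C)$ samples, weight evaluations, and operations, where $L=k\log(2d/\beta)/\gamma$.
\end{theorem}

The relative form of the error matters. A single facet may account for only a $1/m$ fraction of the negative examples, so an additive error of $\gamma$ would hide it.

\paragraph{Computational model.}
As in \cite{zheng26}, we count real-arithmetic operations, comparisons, square roots, and matrix decompositions. Drawing a standard Gaussian also counts as one operation. We do not analyze bit complexity.

\paragraph{Proof overview and related work.}
Zheng's learner renormalizes the law inside the target cap, using the fact that one observed label class is close to that law. With many facets, no label class is close to the law in a single cap. We keep one coordinate system and use only that the laws we examine have bounded density with respect to $P$.

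Let $v$ be a true normal and $u$ the current guess. Cut space into thin slabs orthogonal to $u$, and consider the residual $(v-u)^TX$ under each weight on each slab. Suppose that its first polylogarithmically many cumulants are always close to those of one Gaussian. Then its tails match the Gaussian tails in relative terms, and the halfspace with normal $u$ and a Gaussian random threshold performs nearly as well as the target. Otherwise some cumulant is anomalous in the direction $v-u$. The Poincar\'e inequality bounds the relevant tensors so strongly that a random contraction then correlates with $v-u$, with inverse quasi-polynomial probability. A step along it shortens the residual. Only polylogarithmically many such steps are possible, so repeating a short random walk succeeds.

Several ingredients have precedents. The use of isoperimetry to find directions in which a log-concave law and a dense restriction of it have different moments is due to \cite{dkm26}. Thin cells with nearly Gaussian residual moments appear in \cite{dikm26}. The direction searches in those papers are doubly exponential in the degree; Section~\ref{sec:contraction} is what permits polylogarithmic degree here. Random walks driven by moment tensors on slabs were used for one Gaussian halfspace in \cite{dkktz22,drz24}. Iterating the Poincar\'e inequality to bound moment tensors goes back to \cite{ks17}, and the polynomials $A_\ell$ below are, up to scaling, the adjusted polynomials of \cite{ll22}. Contraction against many Gaussian vectors is familiar from tensor decomposition \cite{bks15}. Relative tail bounds from cumulants are classical in one dimension \cite{ss91}; we prove the multivariate version that we need. The reductions in Section~\ref{sec:algorithm} are the Frank--Wolfe method \cite{fw56} and peeling in the style of \cite{dgt19}.

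\section{Log-concave preliminaries}\label{sec:prelim}
The letter $C$ denotes a universal constant whose value may vary. Through Section~\ref{sec:walk} we assume
\begin{equation}\label{eq:normal}
 \norm\mu\le1,\qquad \tfrac12I\preceq\Sigma\preceq2I,\qquad
 \text{where }\mu=\E X,\ \Sigma=\Cov X .
\end{equation}
Section~\ref{sec:implementation} removes this assumption. Standard one-dimensional facts \cite{lv07} show that $\E e^{z^TX}$ is finite near $z=0$ and that, for each unit $v$ and $q\ge1$,
\begin{equation}\label{eq:onedim}
 v^TX\text{ has density at most }2,\qquad \E(v^TX)^2\le3,\qquad \norm{v^TX}_{L^q}\le Cq .
\end{equation}
Klartag \cite{klartag23} proved that the Poincar\'e constant of a log-concave law on $\R^d$ is at most $C\log(2d)$ times the operator norm of its covariance. Hence every locally Lipschitz $f$ satisfies
\begin{equation}\label{eq:poincare}
 \Var_Pf\le\Lambda^2\,\E_P\norm{\nabla f}^2,\qquad \Lambda=C\sqrt{\log(2d)}\ge2 .
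\end{equation}
We need a standard consequence for higher moments; compare \cite{as94}. Tensors, including derivatives of vector-valued maps, carry the Frobenius norm.

\begin{lemma}[Higher moments]\label{lem:lq}
Let $q\ge2$ be a power of two, and let $f$ be a polynomial map from $\R^d$ to a Euclidean space with $\E_Pf=0$. Then $\norm f_{L^q(P)}\le q\Lambda\norm{\nabla f}_{L^q(P)}$.
\end{lemma}
\begin{proof}
Assume $f\ne0$. For $r\ge4$, inequality~\eqref{eq:poincare} for $\norm f^{r/2}$ and H\"older's inequality give
\[
 \norm f_{L^r}^r\le\norm f_{L^{r/2}}^r+\tfrac14r^2\Lambda^2\norm f_{L^r}^{r-2}\norm{\nabla f}_{L^r}^2 .
\]
Dividing by $\norm f_{L^r}^{r-2}$ yields $\norm f_{L^r}^2\le\norm f_{L^{r/2}}^2+\frac14r^2\Lambda^2\norm{\nabla f}_{L^r}^2$. Sum over $r=4,8,\dots,q$, and use $\norm f_{L^2}\le\Lambda\norm{\nabla f}_{L^2}$.
\end{proof}

\section{Cumulants of dense restrictions}\label{sec:cumulants}
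A \emph{form} of degree $\ell$ is a homogeneous polynomial on $\R^d$, with scalar values unless stated otherwise. It can be written uniquely as $f(z)=Tz^{\otimes\ell}$, with $T$ linear and invariant under permutations of the factors. Let $\norm f$ be the operator norm of $T$. For scalar $f$, this is the Frobenius norm of its symmetric tensor. Symmetrization is an orthogonal projection, so any nonsymmetric representation also bounds $\norm f$ from above. In particular, $\norm{fg}\le\norm f\norm g$ for scalar forms.

For a law $Q$, let $\kappa^Q_\ell(z)$ be the term of degree $\ell$ in the Taylor series of $\log\E_Qe^{z^TX}$ at zero. It is the $\ell$th cumulant of $z^TX$ divided by $\ell!$.

\begin{proposition}[Cumulant bounds]\label{prop:cumulants}
Let $Q$ be a probability law with $Q\le P/\alpha$. Let $q\ge\max\{2,\log(1/\alpha)\}$ be a power of two, and put $B=6q\Lambda$. Then
\[
 \norm{\kappa_\ell^Q-\kappa_\ell^P}\le B^\ell\quad(\ell\ge1),\qquad
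 \norm{\nabla\kappa_\ell^P}\le B^\ell\quad(\ell\ge2),
\]
where $\nabla\kappa^P_\ell$ is regarded as an $\R^d$-valued form of degree $\ell-1$.
\end{proposition}
\begin{proof}
Define polynomials $A_\ell(x)$, with values in the symmetric tensors of order $\ell$, by
\[
 \frac{e^{z^Tx}}{\E_Pe^{z^TX}}=\sum_{\ell\ge0}\langle A_\ell(x),z^{\otimes\ell}\rangle .
\]
Then $A_0=1$ and $\E_PA_\ell=0$ for $\ell\ge1$. Differentiating in $x$ multiplies the left side by $z$. Hence, for symmetric $T$, the $j$th derivative of $\langle A_\ell,T\rangle$ is the contraction of $T$ with $A_{\ell-j}$. It has mean zero for $j<\ell$ and equals $T$ for $j=\ell$. Applying Lemma~\ref{lem:lq} a total of $\ell$ times gives
\begin{equation}\label{eq:appell}
 \norm{\langle A_\ell,T\rangle}_{L^q(P)}\le(q\Lambda)^\ell\norm T .
\end{equation}

Write $\E_Qe^{z^TX}/\E_Pe^{z^TX}=1+\sum_{\ell\ge1}F_\ell(z)$. The tensor of $F_\ell$ is $\E_QA_\ell$. For every function $g$,
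\[
 |\E_Qg|\le\alpha^{-1/q}\norm g_{L^q(P)}\le e\norm g_{L^q(P)},
\]
so~\eqref{eq:appell} implies $\norm{F_\ell}\le(eq\Lambda)^\ell$. Taking the logarithm expresses $\kappa^Q_\ell-\kappa^P_\ell$ as a combination of the $2^{\ell-1}$ products $F_{\ell_1}\cdots F_{\ell_j}$ with $\ell_1+\dots+\ell_j=\ell$. The coefficients have absolute value at most one, and the first bound follows.

For the second, the gradient of $\log\E_Pe^{z^TX}$ is $\E_P[Xe^{z^TX}]/\E_Pe^{z^TX}$. Therefore $\nabla\kappa_\ell^P(z)=\E_P[X\langle A_{\ell-1},z^{\otimes(\ell-1)}\rangle]$. For unit $v$, Cauchy--Schwarz, \eqref{eq:onedim}, and~\eqref{eq:appell} give
\[
 |\E_P[(v^TX)\langle A_{\ell-1},T\rangle]|\le\sqrt3\,(q\Lambda)^{\ell-1}\norm T.\qedhere
\]
\end{proof}

\section{Finding a direction by random contraction}\label{sec:contraction}
Let $f$ be a form of degree $\ell\ge1$ with symmetric tensor $T$. Draw independent standard Gaussian vectors $g_1,\dots,g_{\ell-1}$ and set
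\[
 y=T[g_1,\dots,g_{\ell-1},\,\cdot\,]\in\R^d .
\]
We call $y/\norm y$ a \emph{random direction} of $f$, with the convention $0/0=0$. The correlation in the next lemma does not deteriorate with the degree.

\begin{lemma}[Random contraction]\label{lem:contraction}
Suppose $\norm f\le1$, $\norm w\le1$, and $|f(w)|\ge t^\ell$ with $t\in(0,1]$. With probability at least $\exp(-C\ell/t^2)$, a random direction $z$ of $f$ satisfies $|z^Tw|>t/2$.
\end{lemma}
\begin{proof}
Put $\lambda^2=2/t^2$ and $M=I+\lambda^2ww^T$, and define
\[
 \Phi_j=\langle T,(M^{\otimes j}\otimes I^{\otimes(\ell-j)})T\rangle .
\]
This sequence is nondecreasing, $0<\Phi_0\le1$, and $\Phi_\ell\ge\lambda^{2\ell}f(w)^2\ge2^\ell$. Fix $j<\ell$ with $\Phi_{j+1}\ge2\Phi_j$.

Let $\E'$ denote expectation after each of $g_1,\dots,g_j$ is shifted by $\pm\lambda w$, with independent uniform signs. A shifted vector has second-moment matrix $M$. By symmetry of $T$,
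\[
 \E'\norm y^2=\Phi_j,\qquad \E'\bigl[\norm y^2+\lambda^2(y^Tw)^2\bigr]=\Phi_{j+1}.
\]
Thus $\E'(y^Tw)^2\ge\Phi_j/\lambda^2$. The desired event is $\mathcal E=\{(y^Tw)^2>\norm y^2/(2\lambda^2)\}$. Its complement contributes at most $\Phi_j/(2\lambda^2)$ to this expectation, so
\[
 \E'[(y^Tw)^2\ind_{\mathcal E}]\ge\Phi_j/(2\lambda^2)\ge\Phi_0/(2\lambda^2).
\]
The likelihood ratio of the shifted law is $W=\prod_{i\le j}e^{-\lambda^2\norm w^2/2}\cosh(\lambda g_i^Tw)$. Since $\cosh^4s\le\cosh4s$, we have $\E W^4\le e^{6\lambda^2\ell}$. Under the unshifted law, $y^Tw$ is a Gaussian polynomial of degree at most $\ell-1$ with second moment at most $\Phi_0$. Gaussian hypercontractivity gives $(\E(y^Tw)^4)^{1/2}\le3^\ell\Phi_0$. H\"older's inequality with exponents $4,2,4$ now yields
\[
 \Phi_0/(2\lambda^2)\le e^{3\lambda^2\ell/2}\,3^\ell\Phi_0\,\Pp(\mathcal E)^{1/4}.\qedhere
\]
\end{proof}

The cumulants of $P$ itself can have Frobenius norm of order $\sqrt d$, as product laws show. We spread this factor over a larger degree. Put $n_0=2\lceil\log(2d)\rceil$. For a form $f$ of degree $\ell\ge3$ with tensor $T$, define a symmetric matrix and a form of degree $n_0(\ell-2)$ by
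\[
 H(z)=T[z,\dots,z,\,\cdot\,,\,\cdot\,],\qquad f^\sharp(z)=d^{-1}\tr\bigl(H(z)^{n_0}\bigr).
\]

\begin{lemma}[Trace powers]\label{lem:trace}
If $\norm{\nabla f}\le1$, then $\norm{f^\sharp}\le1$. If $\norm w\le1$ and $|f(w)|\ge t^\ell$ with $t\in(0,1]$, then $f^\sharp(w)\ge(t^3/e)^{n_0(\ell-2)}$.
\end{lemma}
\begin{proof}
The map $x\mapsto T[x]$, from $\R^d$ to $\R^d\otimes(\R^d)^{\otimes(\ell-2)}$, has operator norm $\norm{\nabla f}/\ell\le1$. Pairing the second factor of $T[x]$ with $z^{\otimes(\ell-2)}$ gives $H(z)x$. Start from a unit vector $x$, apply this map $n_0$ times to the first factor, and finally pair the first factor with $x$. The resulting tensor has norm at most one and represents $x^TH(z)^{n_0}x$. Averaging over an orthonormal basis proves the first claim.

Next, $w^TH(w)w=f(w)$, so $H(w)$ has an eigenvalue of absolute value at least $t^\ell$. As $n_0$ is even, $f^\sharp(w)\ge t^{\ell n_0}/d$. Use $\ell\le3(\ell-2)$ and $d\le e^{n_0}$.
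\end{proof}

Fix an integer $p\ge3$ and $\rho\in(0,1)$. Call a vector $w$ \emph{regular for $Q$} if
\begin{equation}\label{eq:regular}
 |\kappa^Q_\ell(w)-\kappa^P_\ell(w)|\le\tfrac12\rho^\ell\quad(1\le\ell\le p),\qquad
 |\kappa^P_\ell(w)|\le\tfrac12\rho^\ell\quad(3\le\ell\le p).
\end{equation}
With $Q$ and $B$ as in Proposition~\ref{prop:cumulants}, the \emph{test forms} of $Q$ are $B^{-\ell}(\kappa_\ell^Q-\kappa_\ell^P)$ for $1\le\ell\le p$ and $(B^{-\ell}\kappa^P_\ell)^\sharp$ for $3\le\ell\le p$. Each has norm at most one and degree at most $n_0p$. Put
\[
 \theta=e^{-1}(\rho/(2B))^3 .
\]

\begin{proposition}[Progress from irregularity]\label{prop:progress}
Suppose $\norm w\le1$ and $w$ is not regular for $Q$. Then some test form $f$ has the following property. For every form $\widehat f$ of the same degree with $\norm{\widehat f-f}\le\theta^{n_0p}/2$, a random direction $z$ of $\widehat f$ satisfies $|z^Tw|>\theta/8$ with probability at least $\exp(-Cn_0p/\theta^2)$.
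\end{proposition}
\begin{proof}
Some quantity in~\eqref{eq:regular} exceeds $(\rho/2)^\ell$. Directly or by Lemma~\ref{lem:trace}, a test form $f$ of some degree $\ell'$ has $|f(w)|\ge\theta^{\ell'}$. The form $\widehat f/2$ has norm at most one, and its absolute value at $w$ is at least $\theta^{\ell'}/4\ge(\theta/4)^{\ell'}$. It has the same random directions as $\widehat f$. Apply Lemma~\ref{lem:contraction}.
\end{proof}

\section{Gaussian comparison with relative error}\label{sec:gaussian}
We next show that nearly Gaussian cumulants control small probabilities. Write $S^\zeta$ for the Minkowski sum of $S$ and the closed $\ell_\infty$ ball of radius $\zeta$.

\begin{lemma}[From cumulants to probabilities]\label{lem:gaussian}
For $k\ge1$ and $\zeta,\gamma,\beta\in(0,1/2)$, there are $p\ge4$ and $\rho\in(0,1)$, with $p$ and $1/\rho$ at most $\poly(k,1/\zeta,1/\gamma,\log(1/\beta))$, for which the following holds. Let $V$ and $G$ be random vectors of the same dimension, at most $k$. Suppose that $V$ has finite exponential moments near zero, that $G$ is a centered Gaussian with coordinate variances at most $2$, and that
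\[
 |\kappa_\ell^V(t)-\kappa_\ell^G(t)|\le\rho^\ell\qquad(\norm t_1\le1,\ 1\le\ell\le p).
\]
Then every open or closed set $S$ satisfies
\[
 \Pp(V\in S)\le(1+\gamma)\Pp(G\in S^\zeta)+\beta,\qquad
 \Pp(G\in S)\le(1+\gamma)\Pp(V\in S^\zeta)+\beta .
\]
\end{lemma}
\begin{proof}
Set
\[
 n=\lceil\log_2(20k/\beta)\rceil,\quad \Omega=\frac{16n}\zeta,\quad
 p=2\lceil(8k\Omega)^2\rceil,\quad \rho=\frac{\gamma}{96k\Omega\sqrt{np}} .
\]

\emph{Smoothing.} Let $\Xi$ have independent coordinates with density proportional to $(\sin s/s)^{2n}$ at the point $\zeta s/8$. The integral of $(\sin s/s)^{2n}$ is at least $n^{-1/2}$ over $|s|\le n^{-1/2}$ and at most $4^{1-n}$ over $|s|\ge2$. Hence $\Pp(|\Xi_i|>\zeta/4)\le4\cdot2^{-n}$. Let $Z$ be an independent standard Gaussian vector, so that $\Pp(|Z_i|/\Omega>\zeta/4)\le2^{-n}$. Define
\[
 \psi_0(y)=\Pp(y+\Xi\in S^{\zeta/2}),\qquad \psi(y)=\E\psi_0(y+Z/\Omega).
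\]
Since $5k2^{-n}\le\beta/4$,
\begin{equation}\label{eq:sandwich}
 \ind_S-\beta/4\le\psi\le\ind_{S^\zeta}+\beta/4 .
\end{equation}
Let $\partial^I$ be a partial derivative of order $\ell$. The function $\psi$ takes values in $[0,1]$, and its Fourier transform is supported where all frequencies lie in $[-\Omega,\Omega]$. Bernstein's inequality gives $|\partial^I\psi|\le\Omega^\ell$.

There is also a relative bound. We have $\partial^I\psi(y)=\Omega^\ell\E[\psi_0(y+Z/\Omega)\mathrm{He}_I(Z)]$, where $\mathrm{He}_I$ is a Hermite polynomial of degree $\ell$. Its $L^2$ norm is at most $\ell^{\ell/2}$, so its $L^n$ norm is at most $(n\ell)^{\ell/2}$ by hypercontractivity. H\"older's inequality and the bound $u^{1-1/n}\le2(u+2^{-n})$ give, for $\ell\le p$,
\begin{equation}\label{eq:relative}
 |\E\partial^I\psi(G)|\le(\Omega\sqrt{np})^\ell\cdot2\bigl(\E\psi(G)+2^{-n}\bigr).
\end{equation}

\emph{Moments.} Expand $\E e^{t^TV}/\E e^{t^TG}=\sum_{\ell\ge0}g_\ell(t)$ into forms, with $g_0=1$. Exponentiating the difference of the cumulant series shows that $|g_\ell(t)|\le(2\rho)^\ell$ for $\norm t_1\le1$ and $\ell\le p$. By polarization, each of the at most $k^\ell$ entries of the tensor of $g_\ell$ is bounded by $(\ell^\ell/\ell!)(2\rho)^\ell$. The absolute coefficients of the operator $g_\ell(\partial)$ therefore sum to at most $(6k\rho)^\ell$. Every polynomial $\pi$ of degree at most $p$ satisfies
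\begin{equation}\label{eq:moments}
 \E\pi(V)=\sum_{\ell=0}^p\E[(g_\ell(\partial)\pi)(G)] .
\end{equation}
Indeed, for $\pi(y)=(t^Ty)^j/j!$ this is the definition of the $g_\ell$, and these polynomials span.

\emph{Remainders.} Let $\pi$ be the Taylor polynomial of $\psi$ at zero of degree $p-1$. For derivatives of order $\ell\le p$,
\[
 |\partial^I(\psi-\pi)(y)|\le\Omega^p\norm y_1^{p-\ell}/(p-\ell)! .
\]
Put $\Delta=(k\Omega\sqrt{2p})^p/p!\le(4k\Omega/\sqrt p)^p\le2^{-n}$. We have $\E\norm G_1^j\le(k\sqrt{2p})^j$ for $j\le p$, and $1/(p-\ell)!\le p^\ell/p!$. Thus $\E|\partial^I(\psi-\pi)(G)|\le p^{\ell/2}\Delta$. As $6k\rho\sqrt p\le1/2$, replacing $\pi$ by $\psi$ on the right of~\eqref{eq:moments} changes it by at most $2\Delta$.

Identity~\eqref{eq:moments} for $y_i^p$ gives
\[
 \E V_i^p\le\sum_{\ell\le p}(2\rho p)^\ell(2p)^{(p-\ell)/2}\le2(2p)^{p/2}.
\]
Since $p$ is even, $\E\norm V_1^p\le2(k\sqrt{2p})^p$. The same replacement on the left therefore also costs at most $2\Delta$. Finally, $6k\rho\,\Omega\sqrt{np}=\gamma/16$, so summing~\eqref{eq:relative} over $\ell\ge1$ gives
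\[
 |\E\psi(V)-\E\psi(G)|\le\tfrac\gamma4\E\psi(G)+5\cdot2^{-n}\le\tfrac\gamma4\E\psi(G)+\tfrac\beta4 .
\]
Together with~\eqref{eq:sandwich}, this proves both inequalities.
\end{proof}

For a vector $\xi$, let $S(\xi)=\{y:y_i\ge\xi_i\text{ for some }i\}$. For a scalar $s$, write $\xi+s$ for the vector with entries $\xi_i+s$. Then
\begin{equation}\label{eq:neighborhoods}
 S(\xi)^\zeta=S(\xi-\zeta),\qquad (S(\xi)^c)^\zeta=S(\xi+\zeta)^c .
\end{equation}

\begin{lemma}[Moving the thresholds]\label{lem:shift}
Let $G$ be a centered Gaussian of dimension at most $k$ with coordinate variances in $[1/2,2]$. Put $U(\xi)=\Pp(G\in S(\xi))$ and $M_0=\sqrt2\,(1+\sqrt{2\log(k/\beta)})$. For $s\ge0$,
\[
 U(\xi-s)+\beta\le e^{kM_0s}\,(U(\xi)+\beta).
\]
\end{lemma}
\begin{proof}
The standard Gaussian density at $y$ is at most $1+y_+$ times the upper tail at $y$. Distinguishing whether the standardized point exceeds $\sqrt{2\log(k/\beta)}$, we see that the density of $G_i$ at $y$ is at most $M_0\Pp(G_i\ge y)+\beta/k$. The Lipschitz function $u(s)=U(\xi-s)$ has derivative at most the sum of these densities at $\xi_i-s$. Hence $u'\le kM_0u+\beta\le kM_0(u+\beta)$ almost everywhere. Integrate.
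\end{proof}

\section{Replacing residuals by random thresholds}\label{sec:thresholds}
Fix the data of Theorem~\ref{thm:weighted}. We choose parameters in the following order. Put $\zeta=\gamma/(8kM_0)$, and take $p,\rho$ from Lemma~\ref{lem:gaussian}. Set
\[
 \sigma_0=\Bigl(\frac{\beta}{11k}\Bigr)^2,\qquad h=\zeta\sigma_0,\qquad
 N_0=\bigl\lceil h^{-1}\sqrt{12k/\beta}\,\bigr\rceil,\qquad
 \alpha=\frac{\beta}{(2N_0+1)^k}.
\]
These determine $B$, with the least admissible $q$, and then $\theta$. The quantities $p$, $\log(1/\sigma_0)$, $\log(1/\alpha)$, and $1/\theta$ are all at most $L^C$.

A \emph{state} is a tuple $u=(u_1,\dots,u_k)$ of vectors in $\R^d$. Its \emph{cells} are the sets
\[
 \{x:n_ih\le u_i^Tx<(n_i+1)h\text{ for all }i\},\qquad n_i\in\{-N_0,\dots,N_0\}.
\]
A \emph{cell law} is the normalized restriction of $\nu_0$ or $\nu_1$ to a cell to which that measure gives mass at least $\alpha$. Every cell law satisfies $Q\le P/\alpha$.

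For the analysis, fix a target $A=\bigcup_{i\le k}\{v_i^Tx\ge b_i\}$ with unit normals. Put
\[
 \sigma_i=\norm{v_i-u_i},\qquad J=\{i:\sigma_i>\sigma_0\},\qquad w_i=(v_i-u_i)/\sigma_i\quad(i\in J).
\]
Call the state \emph{good} if all $\sigma_i\le1$ and every $w=\sum_{i\in J}t_iw_i$ with $\norm t_1\le1$ is regular for every cell law. A good state can be far from the true normals.

\begin{proposition}[Simulation by random thresholds]\label{prop:simulation}
If $u$ is good, there is a random vector $\tau\in\R^k$ such that $A_\tau=\bigcup_i\{u_i^Tx\ge\tau_i\}$ satisfies, for $\nu\in\{\nu_0,\nu_1\}$,
\begin{align*}
 \E_\tau\nu(A_\tau)&\le(1+3\gamma)\,\nu(A)+10\beta,\\
 \nu(A)&\le(1+3\gamma)\,\E_\tau\nu(A_\tau)+10\beta,\\
 \E_\tau\nu(A_\tau^c)&\le(1+3\gamma)\,\nu(A^c)+10\beta .
\end{align*}
\end{proposition}
\begin{proof}
For $i\notin J$, let $\tau_i$ be a multiple of $h$ within $h$ of $b_i$. The halfspaces $\{v_i^Tx\ge b_i\}$ and $\{u_i^Tx\ge\tau_i\}$ differ only if $|v_i^Tx-b_i|\le2\sqrt{\sigma_0}$ or $|(v_i-u_i)^Tx|>\sqrt{\sigma_0}$. By~\eqref{eq:onedim}, this has probability at most $11\sqrt{\sigma_0}=\beta/k$. Let $A'$ be obtained from $A$ by making these replacements, so that $P(A\triangle A')\le\beta$. If $J$ is empty, then $A_\tau=A'$ and we are done.

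Otherwise let $V=(w_i^T(X-\mu))_{i\in J}$. Let $G$ be a centered Gaussian with covariances $w_i^T\Sigma w_j$, whose variances lie in $[1/2,2]$. Under any cell law $Q$, and with $w=\sum t_iw_i$, the difference $\kappa^V_\ell(t)-\kappa^G_\ell(t)$ equals $\kappa_\ell^Q(w)-\kappa_\ell^P(w)$ for $\ell\le2$ and $\kappa_\ell^Q(w)$ for $\ell\ge3$. By~\eqref{eq:regular}, Lemma~\ref{lem:gaussian} applies. The same $G$ serves for all cell laws.

For $i\in J$, put $b_i'=b_i-\sigma_iw_i^T\mu$ and define
\[
 \tau_i=b_i'-\sigma_i(G_i+2\zeta),\qquad \xi_i(x)=(b_i'-u_i^Tx)/\sigma_i .
\]
Then $v_i^TX\ge b_i$ exactly when $V_i\ge\xi_i(X)$, and $u_i^Tx\ge\tau_i$ exactly when $G_i\ge\xi_i(x)-2\zeta$.

Consider a cell law $Q$. Each halfspace $\{u_i^Tx\ge\tau_i\}$ with $i\notin J$ either contains the cell or misses it. If one contains it, then so do $A'$ and $A_\tau$. Suppose that none does. Fix $x$ in the cell, and write $\xi=\xi(x)$ and
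\[
 \omega(x)=\Pp_\tau(x\in A_\tau)=U(\xi-2\zeta).
\]
Each $\xi_i$ varies by at most $h/\sigma_0=\zeta$ on the cell. Within the cell, therefore,
\[
 \{V\in S(\xi+\zeta)\}\subseteq A'\subseteq\{V\in S(\xi-\zeta)\}.
\]
Lemma~\ref{lem:gaussian} and~\eqref{eq:neighborhoods} give
\begin{align*}
 U(\xi+2\zeta)&\le(1+\gamma)\,Q(A')+\beta,\\
 Q(A')&\le(1+\gamma)\,\omega(x)+\beta,\\
 1-\omega(x)&\le(1+\gamma)(1-Q(A'))+\beta .
\end{align*}
By Lemma~\ref{lem:shift}, $\omega(x)\le e^{\gamma/2}(U(\xi+2\zeta)+\beta)$. The first line thus gives $\omega(x)\le(1+3\gamma)Q(A')+4\beta$. Average over $x\sim Q$. The three asserted inequalities follow for $Q$ and $A'$, with additive error $4\beta$.

Multiply by the $\nu$-masses of the cells and sum. Cells of $\nu$-mass below $\alpha$ have total $\nu$-mass at most $\beta$. Since $\norm{u_i}\le2$, Chebyshev's inequality bounds the mass outside all cells by $12k/(N_0h)^2\le\beta$. Passing from $A'$ to $A$ costs at most $(1+3\gamma)\beta$. The total additive error is below $10\beta$.
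\end{proof}

\section{A weighted primitive for unions of halfspaces}\label{sec:walk}
We find a good state by a random walk. Put $\theta_1=\theta/8$ and $T_0=k\lceil4\theta_1^{-2}\log(1/\sigma_0)\rceil$. Start from $u_1=\dots=u_k=0$, and perform the following step $T_0$ times.
\begin{enumerate}
\item Choose uniformly $j\in\{0,1\}$, the index of a cell of the current state, and the index of a test form.
\item From fresh samples, estimate that test form for the normalized restriction of $\nu_j$ to the cell. Draw a random direction $z$ of the estimate. If the estimate is undefined, take $z=0$.
\item Choose uniformly $i\le k$, a sign, and a power of two $s\in[\sigma_0/2,1]$. Replace $u_i$ by $u_i\pm\theta_1sz$.
\end{enumerate}
If the restriction is a cell law, Lemma~\ref{lem:estimation} below gives the accuracy required by Proposition~\ref{prop:progress}, with probability at least $1/2$ and at cost $\exp(L^C)$.

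\begin{lemma}[Reaching a good state]\label{lem:walk}
For each fixed target, the walk visits a good state with probability at least $\exp(-L^C)$.
\end{lemma}
\begin{proof}
Suppose that all $\sigma_i\le1$, as is true initially, and that the state is not good. Then some $w=\sum_{i\in J}t_iw_i$ with $\norm t_1\le1$ is irregular for some cell law. Note that $\norm w\le1$. Step~1 selects that law and the form of Proposition~\ref{prop:progress} with probability at least $\alpha/(4p)$. Hence $|z^Tw|>\theta_1$ with probability at least $\exp(-L^C)$. In that case $|z^Tw_i|>\theta_1$ for some $i\in J$.

With probability at least $L^{-C}$, Step~3 selects this $i$, the sign of $z^Tw_i$, and the value $s\in(\sigma_i/2,\sigma_i]$. The new squared residual is then at most
\[
 \sigma_i^2-2\theta_1^2s\sigma_i+\theta_1^2s^2\le(1-\theta_1^2/2)\,\sigma_i^2 .
\]
Call such a step successful. An index leaves $J$ after at most $T_0/k$ successful steps on it, and a state with $J=\emptyset$ is good. A run of successful steps therefore reaches a good state within $T_0\le L^C$ steps. Multiply the conditional probabilities.
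\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted} under~\eqref{eq:normal}]
Repeat the walk $\exp(L^C)$ times, and record every visited state. Unions of $k$ halfspaces have VC dimension $O(dk\log(2k))$. A fresh sample of size $n=\poly(d,k,1/\beta)$ therefore estimates $\nu_0-\nu_1$ within $\beta$ on all such unions, except with probability $\beta$. For each recorded state, enumerate the at most $(n+1)^k$ threshold vectors that differ on this sample. Return the union $\widehat A$ with the largest empirical value.

For the analysis, fix $A$ within $\beta$ of the supremum of
\[
 \Gamma(A)=(\nu_0-\nu_1)(A)-3\gamma\min\{\nu_0(A),\nu_0(A^c)\}-3\gamma\nu_1(A).
\]
We may take unit normals, since the empty set and $\R^d$ are limits in measure of nondegenerate halfspaces. By Lemma~\ref{lem:walk}, a good state for $A$ is recorded except with probability $\beta$. Apply the first inequality of Proposition~\ref{prop:simulation} to $\nu_1$ and the other two to $\nu_0$. They give
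\[
 \E_\tau(\nu_0-\nu_1)(A_\tau)\ge\Gamma(A)-20\beta .
\]
Some $\tau$ attains at least this value. Consequently $(\nu_0-\nu_1)(\widehat A)\ge\sup\Gamma-23\beta$. Run the procedure with $\gamma/3$ and $\beta/23$ in place of $\gamma$ and $\beta$.
\end{proof}

\section{The learning algorithms}\label{sec:algorithm}
We now deduce the learning results with success probability at least $2/3$. Constant multiples of $\gamma$ and $\varepsilon$ are removed by rescaling the inputs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $k=m$. Apply Theorem~\ref{thm:weighted} with $a_0=1-y$, $a_1=y$, and $\beta=\varepsilon/3$. Since $\err(A^c)=\nu_0(A^c)+\nu_1(A)$, inequality~\eqref{eq:weighted} gives $\err(\widehat A^c)\le(1+\gamma)\OPT_m+\varepsilon$. Moreover $\widehat A^c\in\mathcal K_{d,m}$.

In general put $r=\lceil m/k\rceil$. Given a comparator $K$, write $K^c=A_1\cup\dots\cup A_r$, where each $A_j$ is a union of $k$ halfspaces. Let
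\[
 N=\sum_{j\le r}\ind_{A_j},\qquad \eta_0=\Pp(Y=0,X\in K),\qquad \eta_1=\E[YN(X)].
\]
Then $\eta_0+\eta_1\le r\err(K)$. Define $\varphi(u)=\int_u^\infty\min\{1,(1-t)_+/\varepsilon\}\,dt$. This function is convex, its derivative is $(1/\varepsilon)$-Lipschitz with values in $[-1,0]$, and $(1-u)_+-\varepsilon/2\le\varphi(u)\le(1-u)_+$. Consider the convex objective
\[
 \mathcal L(\Psi)=\E[(1-Y)\varphi(\Psi(X))+Y\Psi(X)],
\]
which satisfies $\mathcal L(N)\le\eta_0+\eta_1$. Set
\[
 R=\frac r{1-\gamma},\qquad s=\frac{\varepsilon^2}{R^2},\qquad
 T=\lceil s^{-1}\log(1/\varepsilon)\rceil,\qquad \beta=\frac{\varepsilon}{10RT}.
\]
Start from $\Psi=0$ and repeat the following $T$ times. Apply Theorem~\ref{thm:weighted} with $a_0=(1-y)|\varphi'(\Psi(x))|$ and $a_1=y$, and replace $\Psi$ by $\Psi^+=(1-s)\Psi+sR\ind_{\widehat A}$. All calls succeed with probability at least $0.95$.

The derivative of $\mathcal L$ at $\Psi$ in a direction $F$ is $\mathcal L'[F]=\int F\,d(\nu_1-\nu_0)$. By~\eqref{eq:weighted}, for every $j$,
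\[
 \mathcal L'[\ind_{\widehat A}]\le(1+\gamma)\nu_1(A_j)-(1-\gamma)\nu_0(A_j)+\beta .
\]
Sum over $j$ and divide by $1-\gamma$. As $(1+\gamma)/(1-\gamma)\le1+4\gamma$, we get
\[
 \mathcal L'[R\ind_{\widehat A}]\le\mathcal L'[N]+4\gamma\eta_1+\varepsilon .
\]
Convexity gives $\mathcal L'[N-\Psi]\le\mathcal L(N)-\mathcal L(\Psi)$. Also $|R\ind_{\widehat A}-\Psi|\le R$, so the second-order term of the update is at most $s^2R^2/(2\varepsilon)=s\varepsilon/2$. With $\mathcal L_*=\eta_0+(1+4\gamma)\eta_1+3\varepsilon/2$, it follows that
\[
 \mathcal L(\Psi^+)-\mathcal L_*\le(1-s)(\mathcal L(\Psi)-\mathcal L_*).
\]
Since $\mathcal L(0)\le1$, the final $\Psi$ has $\mathcal L(\Psi)\le\mathcal L_*+\varepsilon$. Hence
\begin{equation}\label{eq:hinge}
 \E[(1-Y)(1-\Psi(X))_++Y\Psi(X)]\le\eta_0+(1+4\gamma)\eta_1+3\varepsilon .
\end{equation}
For $t$ uniform on $[0,1]$, the expected error of $\ind\{\Psi<t\}$ is at most the left side. Choose the best $t$ on a fresh sample of size $O(\varepsilon^{-2})$. The algorithm does not depend on $K$, and its success event covers all comparators. This proves the theorem and~\eqref{eq:sharper}. The cost is within~\eqref{eq:time} because $T$ and $1/\beta$ are $\poly(m/\varepsilon)$.
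\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polytope}]
Run the iteration above with $k=1$, $\gamma=1/4$, and accuracy $\varepsilon'$. Its output is $\Psi=R\sum_t\lambda_t\ind_{\widehat A_t}$, where the $\widehat A_t$ are halfspaces, $\lambda_t\ge0$, and $\sum_t\lambda_t\le1$. Draw $n=\lceil R\log(4/\varepsilon)\rceil$ halfspaces independently with these probabilities, giving the remaining probability to the empty set.

A point $x$ is covered with probability at most $n\Psi(x)/R$. It is uncovered with probability at most
\[
 (1-\Psi(x)/R)^n\le(\varepsilon/4)^{\Psi(x)}\le(1-\Psi(x))_++\varepsilon/4 .
\]
By~\eqref{eq:hinge}, the uncovered polytope has expected error at most $(n/R)(2m\OPT_m+3\varepsilon')+\varepsilon/4$. Take $\varepsilon'=\varepsilon R/(12n)$. By Markov's inequality, a draw exceeds its expected error by at most $\varepsilon/4$ with probability at least $\varepsilon/5$. Make $O(1/\varepsilon)$ draws and select one by validation.
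\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:massart}]
Put $\lambda=(1+4\gamma)\eta+\varepsilon$ and $\beta=\varepsilon^2/(16m)$. We may assume $\lambda\le1$. Maintain a polytope $F$, initially $\R^d$. Apply Theorem~\ref{thm:weighted} with $k=1$, additive parameter $\beta/100$, and
\[
 a_0=\lambda(1-y)\ind_F(x),\qquad a_1=(1-\lambda)y\ind_F(x).
\]
The gain of a halfspace $H$ is
\[
 (\nu_0-\nu_1)(H)=\lambda P(F\cap H)-\Pp(Y=1,X\in F\cap H).
\]
Estimate the gain of the returned halfspace within $\beta$, with failure probability $\beta/100$. If the estimate is at least $2\beta$, remove the halfspace from $F$ and repeat. Otherwise return $F$. Allow at most $1/\beta+1$ rounds, and assume that all calls and estimates succeed.

Each removed piece has gain at least $\beta$. It therefore has mass at least $\beta$, and at most a $\lambda$ fraction of its labels are positive. In particular, the procedure stops within the allowed rounds.

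Suppose that $P(F\setminus K)>\varepsilon$. One of the halfspaces $H$ forming $K^c$ has $P(F\cap H)\ge\varepsilon/m$. The noise assumption and $\lambda\ge\eta$ give
\[
 (1-\gamma)\nu_0(H)-(1+\gamma)\nu_1(H)
 \ge P(F\cap H)(1-\eta)\bigl[(1-\gamma)\lambda-(1+\gamma)\eta\bigr]\ge\frac{\varepsilon^2}{4m}=4\beta .
\]
The returned halfspace then has gain at least $3\beta$ and is accepted. Thus the final $F$ satisfies $P(F\setminus K)\le\varepsilon$, and
\[
 \err(F)\le\lambda P(F^c)+\eta P(F)+\varepsilon\le\lambda+\varepsilon.\qedhere
\]
\end{proof}

\section{Implementation, normalization, and confidence}\label{sec:implementation}
\subsection{Estimating the test forms}
\begin{lemma}[Estimation]\label{lem:estimation}
Under~\eqref{eq:normal}, a test form of a cell law can be estimated within $\theta^{n_0p}/2$ in norm, with probability at least $1/2$, using $\exp(L^C)$ samples and operations.
\end{lemma}
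\begin{proof}
Let $F$ be the cell and $a_j$ the weight. For each monomial $\pi$ of degree at most $p$, estimate $\E\pi(X)$ and $\E[a_j(X,Y)\ind_F(X)\pi(X)]$ by sample means. There are at most $2(d+1)^p$ such quantities. By~\eqref{eq:onedim} and H\"older's inequality, each summand has second moment at most $(Cp)^{2p}$. By Chebyshev's inequality, $4(d+1)^p(Cp)^{2p}\varsigma^{-2}$ samples make all errors at most $\varsigma$, with probability at least $1/2$.

The moments of the cell law are ratios of these quantities, with denominator at least $\alpha$, and are bounded by $\exp(L^C)$. By the moment--cumulant formula and the definition of $f^\sharp$, each tensor entry of a test form is a polynomial in the moments of $P$ and of the cell law. It has degree at most $n_0p$, and both its number of terms and its coefficients are bounded by $\exp(L^C)$. There are at most $d^{n_0p}$ entries. For $\varsigma\le\alpha/2$, substituting the estimates therefore changes the form by at most $\exp(L^C)\varsigma$ in norm. Take $\varsigma=\exp(-L^{C'})$ with $C'$ sufficiently large.
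\end{proof}

The walk uses this sample size whether or not the chosen cell has mass at least $\alpha$. Every run therefore has a fixed budget.

\subsection{Unknown mean and covariance}
We whiten empirically, as in \cite{zheng26}. Let $\widehat\mu$ and $\widehat\Sigma$ be the mean and covariance of $n=\lceil Cd^2/\beta\rceil$ samples. For the analysis, put $Z_i=\Sigma^{-1/2}(X_i-\mu)$, and let $\overline Z$ and $S$ be their empirical first and second moments. The one-dimensional fourth-moment bound gives
\[
 \E\norm{\overline Z}^2=d/n,\qquad \E\norm{S-I}_F^2\le Cd^2/n .
\]
For a large enough constant in $n$, both norms are at most $1/8$ except with probability $\beta/2$. On this event $\frac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma$, and $\widehat\Sigma^{-1/2}(X-\widehat\mu)$ satisfies~\eqref{eq:normal}. Apply Section~\ref{sec:walk} in these coordinates, and pull the halfspaces back. If $\widehat\Sigma$ is singular, return the empty set. The total failure probability is at most $\beta/2+2\beta/23<\beta$. This completes the proof of Theorem~\ref{thm:weighted}.

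\subsection{Confidence amplification}
Run the relevant algorithm of Section~\ref{sec:algorithm} independently $O(\log(2/\delta))$ times. Select among the outputs using $O(\varepsilon^{-2}\log(2/\delta))$ fresh samples. With probability at least $1-\delta$, some run succeeds and the selection loses at most $\varepsilon$. Evaluating every output on the validation sample accounts for the factor $\log^2(2/\delta)$ in~\eqref{eq:time}.

\section{Discussion}
The algorithm never has to identify a facet. As long as the unknown part of a normal is visible in the cumulants, it can be shortened. Once it is invisible, a random threshold does its job. Log-concavity enters only through~\eqref{eq:onedim} and~\eqref{eq:poincare}, so the proof applies to any normalized marginal with these two properties.

We do not obtain a factor independent of $m$ for polynomially many facets and arbitrary labels. By~\eqref{eq:sharper}, the loss comes entirely from wrongly labeled points that violate many constraints at once. Whether it can be avoided in quasi-polynomial time for every log-concave marginal is the main question left open. The Massart guarantee is also relative to the noise bound $\eta$, which can exceed $\OPT_m$.

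The exponent $C$ has not been optimized. A polynomial-time version of Theorem~\ref{thm:weighted} should not be expected. Already for $k=1$ it detects a halfspace of mass $\Theta(\beta)$ that contains no positive labels, and this task has statistical query complexity $d^{\Omega(\log(1/\beta))}$ under the Gaussian \cite{drz24}.

\end{document}
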